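\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\title{\bf Secret sharing on finite lattices: the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Csirmaz conjectured that for $d\ge2$ and $k\ge4$ the $d$-dimensional lattice with $k$ vertices along each side has worst case information ratio $d$. We prove that this fails for every $d\ge3$ and every $k$. In the range of the conjecture the ratio is $\min\{d,\,d+1-(d+2)/k\}+o(1)$ as $d+k\to\infty$, and it is exactly $(3d+2)/4$ when $k=4$. In dimension three it is $3-e^{-\Theta(k)}$.
\end{abstract}

\section{Introduction}

A perfect secret sharing scheme on a graph $G$ gives a share to each vertex. The endpoints of any edge can compute the secret, while an independent set learns nothing about it. The {\em worst case information ratio} $\sigma(G)$ measures how large the largest share must be, compared to the secret. See \cite{beimel} for a survey.

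Most known upper bounds come from Stinson's decomposition theorem \cite{stinson}. Matching lower bounds are known for a few infinite families. These include trees \cite{trees}, certain regular graphs \cite{blundo,girth}, and cubes with a leaf attached to each vertex \cite{gl}. Csirmaz \cite{cube} proved that for $d\ge2$ the ratio of the $d$-dimensional cube is $d/2$, and that of the infinite lattice $L^d$ is $d$.

Between these two graphs lie the finite lattices $L^d_k$, with vertex set $\{1,\dots,k\}^d$ and edges between points at distance one. For even $k$ the bounds of \cite{cube} are
\begin{equation}\label{eq:old}
 d-d/k\le\sigma(L^d_k)\le d .
\end{equation}
That paper ends with the conjecture that $\sigma(L^d_k)=d$ for all $d\ge2$ and $k\ge4$. The case $d=2$ is proved in \cite{infinite}, and we know of no later progress. We show that the conjecture already fails for $k=4$, by an amount linear in $d$.

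\begin{theorem}\label{thm:four}
For every $d\ge2$ we have $\sigma(L^d_4)=(3d+2)/4$.
\end{theorem}

Our main result gives the ratio in the whole range of the conjecture, with an additive error tending to zero.

\begin{theorem}\label{thm:main}
For $d\ge2$ and $k\ge4$,
$$
 \sigma(L^d_k)=\min\Big\{d,\ d+1-\frac{d+2}{k}\Big\}+o(1)
$$
as $d+k\to\infty$, with no restriction on the relative size of $d$ and $k$.
\end{theorem}

Thus the lower bound in (\ref{eq:old}) can be raised by $\min\{d/k,\,1-2/k\}+o(1)$, and no further. As $d\to\infty$, the conjectured value is correct up to $o(1)$ exactly when $k\ge(1-o(1))d$. Beyond the plane, however, it is never attained.

\begin{theorem}\label{thm:gap}
For every $d\ge3$ and $k\ge2$ we have $\sigma(L^d_k)\le d-27^{-\lceil k/2\rceil}$. For $d=3$ the gap is indeed exponentially small: $\sigma(L^3_k)\ge3-Ce^{-ck}$ with absolute constants $C,c>0$.
\end{theorem}

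In particular, for $d\ge3$ no finite spanned subgraph of $L^d$ has the same ratio as $L^d$. In the language of \cite{infinite}, the ratio of these lattices is not {\em local}. All our lower bounds hold for arbitrary perfect schemes, linear or not.

The proofs build on several earlier ideas. Lemma \ref{lem:cell}(i) is the induction step of \cite{cube}, stated for a single edge. Parts (ii) and (iii) of that lemma adapt the way Gyarmati and Ligeti \cite{gl} gain an extra unit from a leaf. In our first construction an edge is divided between two stars according to the sizes of its two sides, in the spirit of \cite{trees}. We add a weighted form of the lower bound, and a stability argument for schemes in which the inequalities of \cite{cube} are almost tight.

Section \ref{s:defs} fixes the notation. Theorems \ref{thm:four}, \ref{thm:main} and \ref{thm:gap} are proved in Sections \ref{s:four}, \ref{s:large} and \ref{s:fixed}, respectively. Section \ref{s:concl} describes what remains open.

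\section{Definitions}\label{s:defs}

We write unions by juxtaposition and identify an element with its singleton. A {\em perfect scheme} on a graph consists of jointly distributed random variables of finite entropy: the secret $\xi$, with $\HH(\xi)>0$, and a share $\xi_v$ for each vertex $v$. The collection $\xi_T=(\xi_v:v\in T)$ determines $\xi$ if $T$ contains an edge, and is independent of $\xi$ otherwise. The ratio $\sigma(G)$ is the infimum of $\max_v\HH(\xi_v)/\HH(\xi)$ over all perfect schemes on $G$. It cannot increase on passing to a spanned subgraph.

It is convenient to condition on the secret throughout. Put
$$
 h(T)=\HH(\xi_T\mid\xi)/\HH(\xi),\qquad h(R\mid T)=h(RT)-h(T).
$$
Then $h(v)=\HH(\xi_v)/\HH(\xi)$. We use two properties:
\begin{itemize}
\item[(a)] $h(R\mid T)$ is non-negative, and does not increase when $T$ grows;
\item[(b)] if $uv$ is an edge and both $Tu$ and $Tv$ are independent sets, then $h(u\mid T)\ge1+h(u\mid Tv)$.
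\end{itemize}
The first is standard. The second follows from
$$
 \HH(\xi_u\mid\xi_T,\xi)=\HH(\xi_u\mid\xi_T)\ge\HH(\xi_u\mid\xi_{Tv})
 =\HH(\xi)+\HH(\xi_u\mid\xi_{Tv},\xi).
$$

For the constructions we need Stinson's theorem \cite{stinson} in the following form. Give non-negative weights to complete bipartite subgraphs of a finite graph $G$ so that each edge is covered with total weight at least $1$. Then $\sigma(G)$ is at most the largest {\em load}, where the load of a vertex is the total weight of the subgraphs containing it. We use only stars and squares, that is, four-cycles.

\begin{fact}\label{fact:cover}
Give non-negative weights to the squares of $G$, and let $y(uv)$ be the total weight of the squares containing the edge $uv$. Suppose that the numbers $x(u,v)\ge0$ satisfy $x(u,v)+x(v,u)+y(uv)\ge1$ on every edge. Then $G$ has a cover by stars and squares in which the load of $v$ is
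\begin{equation}\label{eq:load}
 \max_{u\sim v}x(v,u)+\sum_{u\sim v}\Big(x(u,v)+\frac{y(uv)}2\Big).
\end{equation}
\end{fact}

\begin{proof}
Give the star with center $v$ and leaf set $N\neq\emptyset$ a weight equal to the measure of the set of those $t>0$ for which $N=\{u:x(v,u)\ge t\}$. The stars centered at $v$ have total weight $\max_u x(v,u)$, and those having $u$ as a leaf have total weight $x(v,u)$. Finally, a square through $v$ contains two edges at $v$.
\end{proof}

We call $x(u,v)+y(uv)/2$ the {\em charge} of the edge $uv$ to $v$.

\section{The case of side length four}\label{s:four}

The two bounds below coincide when $k=4$, so they imply Theorem \ref{thm:four}.

\begin{theorem}\label{thm:bounds}
Let $d\ge2$ and $k\ge4$. Put $\eta=0$ for even $k$, and $\eta=1/(k(d-1))$ for odd $k$. Then
$$
 d-\frac{d-2}k\le\sigma(L^d_k)\le d+1-\frac{d+2}k+2\eta .
$$
\end{theorem}

\begin{proof}
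We begin with the construction. Let $k$ be even, and take the perfect matching of the path $1,\dots,k$. The lattice edges whose changing coordinate follows this matching form vertex-disjoint cubes. In such a cube of dimension $n\ge2$ give each square the weight $2/(k(n-1))$. Then $y=2/k$ on the edges of the cubes, and $y=0$ elsewhere.

Suppose that a coordinate changes from $j$ to $j+1$ as we go from $u$ to $v$. Put
$$
 x(u,v)=\frac jk-\frac{y(uv)}2,\qquad x(v,u)=1-\frac jk-\frac{y(uv)}2 .
$$
The first and last edges of the path belong to the matching, so these numbers lie in $[0,1-2/k]$. In a direction where its coordinate is $j$, a vertex is charged $(j-1)/k+(1-j/k)=1-1/k$. This includes the cases $j=1$ and $j=k$. By (\ref{eq:load}), each load is at most
$$
 1-2/k+d(1-1/k)=d+1-(d+2)/k .
$$

For odd $k$ use the matching which misses only the point $3$, and the same formulas. Now some cubes are single edges, and have $y=0$. Their endpoints are the vertices with exactly $d-1$ coordinates equal to $3$; call these vertices exceptional. The only change in the estimate is that at an exceptional vertex the maximum in (\ref{eq:load}) is bounded by $1-1/k$ instead of $1-2/k$.

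For each exceptional $v$, consider the $d-1$ neighbors $u$ obtained by changing a $3$ to a $4$. For each of them move the amount $\eta$ from $x(u,v)=1-3/k$ to $x(v,u)=3/k$. The maximum at $v$ remains at most $1-1/k$, while the total charge to $v$ drops by $1/k$. Each such $u$ has exactly two coordinates different from $3$. Hence it is not exceptional, and its load grows by at most $2\eta$. This proves the upper bound.

\smallskip
For the lower bound fix a perfect scheme on $L^d_k$. A {\em wall} is the set of all edges along which a given coordinate changes between two given consecutive values. It is a matching, and its removal cuts the lattice into two sides. For a set $S$ of walls, regarded as open, the {\em cell} $[v]_S$ is the set of vertices reachable from $v$ along edges of these walls. Let $A$ and $B$ be the two classes of the bipartite graph $L^d_k$. For $X\in\{A,B\}$ define
$$
 F^X_v(S)=h\big(v\mid (X\cap[v]_S)-v\big).
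$$
This is non-negative, does not increase with $S$, and equals $h(v)$ for $S=\emptyset$.

\begin{lemma}\label{lem:cell}
Let $ab$ be an edge of the wall $W$, with $a\in X$ and $b\notin X$.
\begin{itemize}
\item[\rm(i)] If $S\subseteq S'$ and $W\in S'-S$, then $F^X_a(S)+F^X_b(S)\ge1+F^X_a(S')+F^X_b(S')$.
\item[\rm(ii)] If $W\in S$, then $F^X_b(\emptyset)-F^X_b(S)\ge1$.
\item[\rm(iii)] If $W\notin S$, then $F^X_a(S)\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
If $W\in S$, then $F^X_b(S)\le h(b\mid a)\le h(b)-1$, which is (ii).

Let $W\notin S$, and put $T=(X\cap[a]_S)-a$ and $R=X\cap[b]_S$. These sets lie on opposite sides of $W$, and the only neighbor of $b$ across $W$ is $a$. Thus $Ta$ and $Tb$ are independent, and $h(a\mid T)\ge1+h(a\mid Tb)$. This gives (iii). It also gives
\begin{align*}
 h(a\mid T)+h(b\mid R)&\ge1+h(a\mid TRb)+h(b\mid TR)\\
 &=1+h(a\mid TR)+h(b\mid TRa).
\end{align*}
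As $a\notin TR$ and $TRa\subseteq X\cap[a]_{S'}=X\cap[b]_{S'}$, claim (i) follows.
\end{proof}

Split the directions into $D_1=\{1,\dots,\lfloor d/2\rfloor\}$ and its complement $D_2$. Fix a matching $M$ of the path $1,\dots,k$. For $j=1,2$ let $S_j$ consist of the walls given by a direction in $D_j$ and an edge of $M$. The cells of $S_1$ and of $S_2$ are cubes. Let $S_0$ consist of all other walls. Write $n_j(v)$ for the number of edges at $v$ which lie in walls of $S_j$, so that $\deg v=n_0(v)+n_1(v)+n_2(v)$.

We open the walls in the order $S_1$, $S_0$, $S_2$. With $F=(F^A+F^B)/2$, this splits $h(v)$ into three non-negative parts:
$$
 g_1(v)=F_v(\emptyset)-F_v(S_1),\quad
 g_0(v)=F_v(S_1)-F_v(S_1S_0),\quad
 g_2(v)=F_v(S_1S_0).
$$

\begin{lemma}\label{lem:weights}
{\rm(i)} For $j=0,1,2$ and any non-negative function $w$ on the vertices,
$$
 \sum_v w(v)g_j(v)\ge\sum_{uv}\min\{w(u),w(v)\},
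$$
where $uv$ runs over the edges in the walls of $S_j$.

{\rm(ii)} Let $j\in\{1,2\}$, and let $Q$ be an $n$-dimensional cell of $S_j$. If $w$ is a non-negative affine function on $Q$, then
$$
 \sum_{v\in Q}w(v)g_j(v)\ge\frac n2\sum_{v\in Q}w(v).
$$
\end{lemma}

\begin{proof}
Open the walls of $S_j$ one at a time, in any order. No $F_v$ increases. When a wall is opened, the total decrease at the two ends of each of its edges is at least $1$, by Lemma \ref{lem:cell}(i). These edges are disjoint, and (i) follows.

For (ii), expand $w$ around a vertex of $Q$ where it is smallest. This writes $w$ as a non-negative combination of the indicator of $Q$ and indicators of facets of $Q$. The indicator of $Q$ is handled by (i). Let $P$ be a facet, and let $W$ be the wall separating it from $Q-P$.

If $j=1$, open $W$ first. By Lemma \ref{lem:cell}(ii), this decreases $F_v$ by at least $1/2$ for each $v\in P$. If $j=2$, leave $W$ closed. By Lemma \ref{lem:cell}(iii), each $F_v$ with $v\in P$ is then still at least $1/2$ at the end. In both cases opening the other walls of $S_j$ contributes at least $1$ for each of the $(n-1)|P|/2$ edges of $P$. Hence $\sum_{v\in P}g_j(v)\ge n|P|/2$.
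\end{proof}

To finish the proof of Theorem \ref{thm:bounds}, let $M$ consist of the first and last edges of the path. Let $w$ be the indicator of
$$
 U=\{v:\ 1<v_1<k,\ 1<v_d<k\}.
$$
It does not change across the walls of $S_0$. On each cell of $S_1$ or $S_2$ it depends on at most one coordinate, so it is affine. Lemma \ref{lem:weights} gives $\sum_U g_j(v)\ge\sum_U n_j(v)/2$ for $j=0,1,2$. Therefore the average of $h(v)$ over $U$ is at least the average of $(\deg v)/2$ over $U$, which is $2+(d-2)(1-1/k)=d-(d-2)/k$.
\end{proof}

\section{The case of large lattices}\label{s:large}

We now prove Theorem \ref{thm:main}. The upper bound follows from Theorem \ref{thm:bounds} and from the bound $\sigma(L^d_k)\le d$ of \cite{cube}. For the lower bound we replace the indicator of $U$ by a weight which decreases slowly toward the boundary in every direction.

Let $r$ be an integer with $1\le r\le k/4$, let $\eps>0$, and put $q=e^{-2\eps}$. Let $M$ consist of $\{1,2\},\{3,4\},\dots,\{2r-1,2r\}$ and their mirror images. Define $\pi$ on the path by $\pi(1)=\pi(k)=q^r$ and the following rule. Going toward the middle, $\pi$ is multiplied by $1/q$ along each edge of $M$, and is unchanged along the other edges. Thus $\pi=1$ in the middle. Put
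$$
 Z=\sum_{i=1}^k\pi(i),\qquad w(v)=\prod_{i=1}^d\frac{\pi(v_i)}Z .
$$
Then $k-4r\le Z\le k$, and $w$ is a probability distribution on the vertices. In this section $\EE$ denotes expectation with respect to $w$. Put $N_j=\eps n_j(v)$.

\begin{lemma}\label{lem:ramp}
With this notation,
$$
 \sigma(L^d_k)\ge d-\frac{dq^r}Z-2\sqrt\eps-\sum_{j=1}^2\EE\big[N_j\mathbf 1_{N_j>1}\big].
$$
\end{lemma}

\begin{proof}
Let $j\in\{1,2\}$, and let $Q$ be an $n$-dimensional cell of $S_j$. For a non-negative function $z$ on $Q$, extended by zero, Lemma \ref{lem:weights}(i) reads
\begin{equation}\label{eq:loss}
 \sum_Q zg_j\ge\frac n2\sum_Q z-\frac12\sum_{uv}|z(u)-z(v)|,
\end{equation}
where $uv$ runs over the edges of $Q$. Identify $Q$ with $\{-1,1\}^n$ so that $w$ is proportional to $e^Y$, where $Y$ is $\eps$ times the sum of the coordinates.

For $z=e^Y$ we have $|z(u)-z(v)|=(z(u)+z(v))\tanh\eps$ on each edge. The subtracted term in (\ref{eq:loss}) is then at most $n\eps\sum_Qe^Y$. We use this estimate when $n\eps>1$.

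When $n\eps\le1$, write $e^Y=(1+Y)+z$ instead. As $|Y|\le1$, both summands are non-negative. The first is affine, so Lemma \ref{lem:weights}(ii) applies to it. For the second we use (\ref{eq:loss}). Since $|e^t-1|\le2|t|$ on $[-1,1]$, integration over the interval between $Y(u)$ and $Y(v)$ gives $|z(u)-z(v)|\le2\eps(|Y(u)|+|Y(v)|)$. By Cauchy--Schwarz, the subtracted term is at most
$$
 n\eps\sum_Q|Y|\le|Q|\,\eps\sqrt n\le|Q|\sqrt\eps\le\sqrt\eps\sum_Qe^Y .
$$

Summing over the cells, we get
$$
 \EE g_j\ge\tfrac12\EE n_j-\sqrt\eps-\EE[N_j\mathbf 1_{N_j>1}]\qquad(j=1,2).
$$
Also $\EE g_0\ge\frac12\EE n_0$, because $w$ does not change across the walls of $S_0$. Add these three inequalities. The lemma follows from $\frac12\EE\deg v=d-dq^r/Z$ and $\max_vh(v)\ge\EE h(v)$.
\end{proof}

For $j=1,2$ the variable $n_j$ is binomial, with $|D_j|$ trials and success probability
$$
 \frac2Z\sum_{i=0}^{r-1}(q^i+q^{i+1})=\frac{2(1-q^r)}Z\coth\eps .
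$$
Suppose that the parameters vary so that
\begin{equation}\label{eq:regime}
 d\to\infty,\qquad\eps\to0,\qquad d(1-q^r)/Z\to\tau<1 .
\end{equation}
Then $\EE N_j\to\tau$, and the variance of $N_j$ is at most $\eps\,\EE N_j\to0$. By the Chebyshev and Cauchy--Schwarz inequalities, $\EE[N_j\mathbf 1_{N_j>1}]\to0$. Lemma \ref{lem:ramp} therefore yields
\begin{equation}\label{eq:tau}
 \sigma(L^d_k)\ge d-d/Z+\tau-o(1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By passing to subsequences, it suffices to prove the lower bound along sequences with $d+k\to\infty$ and $d/k\to\gamma\in[0,\infty]$.

If $\gamma=0$, Theorem \ref{thm:bounds} gives $\sigma(L^d_k)\ge d-o(1)$.

If $0<\gamma<\infty$, both $d$ and $k$ tend to infinity. Fix $0<\tau<\min\{1,\gamma\}$. Take $r=\lfloor\sqrt k\rfloor$, and define $q$ by $q^r=1-\tau/\gamma$. Then $Z/k\to1$ and (\ref{eq:regime}) holds, so $\sigma(L^d_k)\ge d-\gamma+\tau-o(1)$. Letting $\tau$ approach $\min\{1,\gamma\}$ gives the bound $\min\{d,\,d+1-\gamma\}-o(1)$, as required.

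If $\gamma=\infty$, fix $0<\tau<1$. Take $r=1$, and define $q$ by $1-q=k\tau/(d+2\tau)$, which tends to zero. Then $Z=k-2(1-q)=kd/(d+2\tau)$, and $d(1-q)/Z=\tau$. Thus (\ref{eq:regime}) holds, and (\ref{eq:tau}) gives $\sigma(L^d_k)\ge d-(d+2)/k+\tau-o(1)$. Let $\tau$ approach $1$.
\end{proof}

\section{The case of fixed dimension}\label{s:fixed}

Theorem \ref{thm:gap} has two halves, and we again start with the construction. Note that $(1-2/d)^d\ge1/27$ for $d\ge3$.

\begin{theorem}
For $d\ge3$ and $k\ge2$ we have $\sigma(L^d_k)\le d-(1-2/d)^{d\lceil k/2\rceil}$.
\end{theorem}

\begin{proof}
We may assume that $k=2m$. Put $\lambda=d/(d-2)$ and $\eps=\lambda^{-dm}$. Realize the infinite lattice on $(\mathbb Z+\frac12)^d$, so that $L^d_k$ is its part inside $[-m,m]^d$. The {\em height} of a vertex, an edge or a square is the $\ell_1$-norm of its center minus $(d-1)/2$. Edges have non-negative integer heights.

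An edge of height $t$ lies in $d-1$ squares of height $t+\frac12$ and in $d-1$ squares of height $t-\frac12$. A vertex of height $t+\frac12$ has $d$ edges of height $t+1$, which lead to higher vertices. Its other $d$ edges have height $t$, and lead to vertices of lower or equal height.

Give each square of height $t$ the weight
$$
 \frac1{d-1}\Big(\frac{1+\eps}2-\frac{\eps\lambda^{t+1/2}}{\lambda+1}\Big).
$$
If the square meets $L^d_k$, then $t+\frac12\le d(m-1)+2\le dm$, so its weight is non-negative. An edge $uv$ of height $t$ has $y(uv)=1-x_t$, where $x_t=\eps(\lambda^t-1)\ge0$. Put $x(u,v)=x_t$ if $v$ is at least as high as $u$, and $x(u,v)=0$ otherwise. Every edge is now covered. At a vertex of height $t+\frac12$, formula (\ref{eq:load}) gives
$$
 x_{t+1}+dx_t+\frac d2(2-x_t-x_{t+1})
 =d+\frac d2x_t-\frac{d-2}2x_{t+1}=d-\eps .
$$
Finally, restrict the stars and squares of Fact \ref{fact:cover} to $L^d_k$, and discard those which have no edge left. The remaining graphs are complete bipartite and have non-negative weights. They cover $L^d_k$ with loads at most $d-\eps$.
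\end{proof}

\begin{theorem}\label{thm:exp}
There are absolute constants $C,c>0$ such that $\sigma(L^3_k)\ge3-Ce^{-ck}$ for all $k\ge2$.
\end{theorem}

\begin{proof}
We measure the slack in the lower bound argument at each vertex. If every share has ratio below $3$, we show that the total slack in a ball must grow exponentially with its radius.

Fix a perfect scheme on $L^3_k$. Give the wall between $v_i=j$ and $v_i=j+1$, and all of its edges, the color $(i,\,j\bmod3)$. Let $K$ be the set of the nine colors. A set of colors will also stand for the set of walls with these colors. For $i\notin S\subseteq K$ put
$$
 \Delta^X_v(i,S)=F^X_v(S)-F^X_v(Si).
$$
Let $\delta^X(v)$ be the largest of the following numbers, which are non-negative by Lemma \ref{lem:cell}:
\begin{itemize}
\item[(D1)] $F^X_v(K)$;
\item[(D2)] $\Delta^X_v(i,S)$, where no edge at $v$ has color $i$, and $S\subseteq K-i$;
\item[(D3)] $\Delta^X_v(i,S)+\Delta^X_u(i,S)-1$, where $uv$ is an edge of color $i$, and $S\subseteq K-i$.
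\end{itemize}
Put $\delta=\delta^A+\delta^B$. Order the colors uniformly at random. Let $p^X_v(i)$ be the expectation of $\Delta^X_v(i,S)$, where $S$ is the set of colors preceding $i$. Then
\begin{equation}\label{eq:pay}
 h(v)=F^X_v(K)+\sum_{i\in K}p^X_v(i).
\end{equation}

\begin{lemma}\label{lem:stable}
Let $ab$ be an edge of color $\ell$, with $a\in X$ and $b\notin X$. Suppose that all vertices within distance $3$ of $b$ have degree $6$, and let $\delta^*$ be the sum of $\delta$ over these vertices. Then $p^X_b(\ell)\ge\frac12-C_0\delta^*$, where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
We write $\approx$ and $\gtrsim$ for relations which hold up to an absolute constant times $\delta^*$. The following facts hold for either class $Y\in\{A,B\}$ and every vertex $v$ within distance $2$ of $b$.
\begin{itemize}
\item[(P1)] If the color $i$ does not occur at $v$, then $F^Y_v(S)\approx F^Y_v(Si)$.
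\item[(P2)] If $i$ and $\bar\imath$ are the colors of opposite edges at $v$, and $S$ contains neither, then $\Delta^Y_v(i,S)\approx\Delta^Y_v(i,S\bar\imath)$.
\item[(P3)] If $i$ occurs at $v$, then $F^Y_v(K-i)\approx1$ for $v\in Y$, and $F^Y_v(K-i)\approx0$ for $v\notin Y$.
\end{itemize}
Fact (P1) is immediate from (D2). For the other two, let $vu$ be the edge of color $i$ at $v$. By (D3) we have $\Delta^Y_v(i,\cdot)\approx1-\Delta^Y_u(i,\cdot)$. The color $\bar\imath$ does not occur at $u$, so (D2) at $u$ gives (P2). By (D1) and (D3), $F^Y_u(K-i)+F^Y_v(K-i)\approx1$. Both terms are non-negative, and the term of the endpoint in $Y$ is at least $1$ by Lemma \ref{lem:cell}(iii). This gives (P3).

Let $I=\{1,\bar1,2,\bar2\}$ be the colors of the four edges at $a$ perpendicular to $ab$, where a bar marks the opposite edge. The same colors occur at $b$. For $i\in I$ let $aa_i$ be the edge of color $i$ at $a$. Let $\bar\ell$ be the color opposite to $\ell$ at $a$, and let $Y$ be the class of $b$. The cell $[a]_I$ is a $3\times3$ grid centered at $a$, and it meets $Y$ exactly in the four vertices $a_i$. Using (P1), (P2) and then (P3) with (D1), we get
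\begin{align*}
 h(a\mid a_1a_{\bar1}a_2a_{\bar2})=F^Y_a(I)&\approx F^Y_a(K-\ell-\bar\ell)\\
 &\approx F^Y_a(K-\ell)+F^Y_a(K-\bar\ell)-F^Y_a(K)\approx0 .
\end{align*}

In the rest of the proof the superscript is always $X$, and we omit it. Put $T=(X\cap[a]_{K-\ell})-a$. Lemma \ref{lem:cell}(iii) gives
$$
 1\le h(a\mid T)\le h(a\mid a_1a_{\bar1}a_2a_{\bar2})+\sum_{i\in I}h(a_i\mid T).
$$
Fix $i\in I$ and put $S=K-\ell-i$. As $X\cap[a_i]_S\subseteq T$, we have $h(a_i\mid T)\le F_{a_i}(S)$. Apply (D3) to the edges $aa_i$ and $ab$, and then use (P3):
\begin{align*}
 F_a(S)+F_{a_i}(S)&\approx1+F_a(K-\ell)+F_{a_i}(K-\ell)\approx2,\\
 F_a(S)+F_b(S)&\approx1+F_a(K-i)+F_b(K-i)\approx2 .
\end{align*}
Hence $F_{a_i}(S)\approx F_b(S)\approx\Delta_b(\ell,S)$. Writing $\phi(J)=\Delta_b(\ell,K-\ell-J)$ for $J\subseteq I$, we have proved
\begin{equation}\label{eq:single}
 \sum_{i\in I}\phi(i)\gtrsim1 .
\end{equation}

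By (P1) and (P2), $\Delta_b(\ell,S)\approx\phi(I-S)$ for every $S\subseteq K-\ell$. In particular $\phi(I)\gtrsim1$, by Lemma \ref{lem:cell}(ii). Expand $\phi(J)=\sum_{J'\subseteq J}\hat\phi(J')$ by M\"obius inversion. We have $\hat\phi(\emptyset)\approx0$ by (P3). By (P2), every mixed second difference of $F_b$ in two opposite colors is $\approx0$, and so the same holds for $\phi$. Therefore $\hat\phi(J')\approx0$ whenever $J'$ contains two opposite colors.

There remain four singletons and four pairs. Let $\alpha$ be the sum of $\hat\phi$ over the singletons, and $\beta$ its sum over these pairs. Then $\alpha\gtrsim1$ by (\ref{eq:single}), and $\alpha+\beta\approx\phi(I)\gtrsim1$. In the random order a given color follows $\ell$ with probability $1/2$, and two given colors both follow $\ell$ with probability $1/3$. Consequently
$$
 p_b(\ell)\approx\frac\alpha2+\frac\beta3=\frac\alpha6+\frac{\alpha+\beta}3\gtrsim\frac12 ,
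$$
as claimed.
\end{proof}

We return to Theorem \ref{thm:exp}. The last step is a discrete form of Widman's hole-filling iteration \cite{widman}. We may assume that $k$ is large. Suppose that $h(v)\le3-\eps$ for all $v$, where $\eps>0$. Then $\eps+\delta(v)\le15$ for all $v$. Let $U_r$ be the set of vertices within graph distance $r$ of the vertex whose coordinates all equal $\lfloor k/2\rfloor$. With $R=\lfloor k/2\rfloor-2$, every vertex of $U_R$ has degree $6$.

Let $4\le r\le R-3$. Every edge leaving $U_r$ starts in $U_r-U_{r-1}$, and this set lies in one class. Let $X$ be the other class, and sum (\ref{eq:pay}) over $U_r$. We divide the terms into two groups.

The first group consists of the terms $p^X_v(i)$ belonging to edges which leave $U_r$. By Lemma \ref{lem:stable}, their sum is at least half the number of these edges, minus an absolute constant times the sum of $\delta$ over $U_{r+3}-U_{r-4}$.

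The second group consists of all other terms. Pair the two terms of each edge inside $U_r$. Any given $S\subseteq K-i$ is the set of colors preceding $i$ with probability at least $1/9!$, and each number in (D3) belongs to two vertices. Hence the sum of this group exceeds the number of edges inside $U_r$ by at least $\frac1{2\cdot9!}\sum_{U_{r-1}}\delta^X$.

The number of inside edges plus half the number of leaving edges is $3|U_r|$, while $\sum_{U_r}h(v)\le(3-\eps)|U_r|$. Thus, with an absolute constant $C_1$,
$$
 \eps|U_r|+\sum_{v\in U_{r-1}}\delta^X(v)\le C_1\sum_{v\in U_{r+3}-U_{r-4}}\delta(v).
$$
Add this inequality for $r$ and for $r+1$, which use opposite classes $X$. With $m_r=\sum_{v\in U_r}(\eps+\delta(v))$ we obtain
$$
 m_{r-4}\le m_{r-1}\le2C_1(m_{r+4}-m_{r-4})\qquad(4\le r\le R-4).
$$
So $m_r$ grows by a factor of at least $1+1/(2C_1)$ in every eight steps. As $m_0\ge\eps$ and $m_R\le15k^3$,
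$$
 \eps\le15k^3\Big(1+\frac1{2C_1}\Big)^{-\lfloor R/8\rfloor}\le Ce^{-ck}
$$
for suitable absolute constants $C,c>0$.
\end{proof}

\section{Conclusion}\label{s:concl}

The conjecture of \cite{cube} holds in the plane and in no higher dimension. We found the worst case ratio of $L^d_k$ exactly for $k=4$, and for all $k\ge4$ up to an additive error which vanishes as $d+k\to\infty$. The exact value for $d\ge3$ and $k\ge5$ remains open. We do not know whether a cover by stars and squares is always optimal.

The speed of convergence to $d$ is also open for fixed $d\ge4$. Our results place $d-\sigma(L^d_k)$ between $27^{-\lceil k/2\rceil}$ and $(d-2)/k$. The proof of Lemma \ref{lem:stable} uses the fact that in a $3\times3$ grid every vertex of the class opposite to the center is adjacent to the center. This fails in a $3\times3\times3$ grid, so the proof does not extend to higher dimensions as it stands.

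\end{document}
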